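# ON THE NUMBER OF SWITCHINGS OF OPTIMAL CONTROLS FOR LINEAR SYSTEMS WITH TIME LAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banks and Jacobs proved that a linear system with analytic coefficients and commensurate point lags reaches each attainable point with finitely many switchings of a bang-bang control. We show that this number can grow arbitrarily fast with the horizon, even when the coefficients are periodic. For every nondecreasing function $g$ we construct a system in $R^9$ with one control, lags $1,2,3$, and real analytic coefficients of period one. For every $T\ge 3$ and every linear terminal payoff outside one hyperplane, each optimal control of this system switches at least $g(T)$ times. Without lags, periodic analytic systems need only $O(T)$ switchings.

We also consider constant coefficients when the undelayed matrix has real spectrum. For one lag we determine the worst case exactly. For several lags of rational rank $\rho$, in dimension at least two, the worst case has order $T^{\rho+1}$.

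## §1. Introduction

The systems studied here are given by equation (2.1) below. For ordinary linear systems with analytic coefficients, finitely many switchings suffice by the work of Halkin [H-2] and Levinson [L-1]. Sussmann [S-1] obtained bounds which are uniform on bounded time intervals. For constant coefficients with real spectrum, Feldbaum [F-1] gave the bound $n-1$ in dimension $n$. The linear growth caused by complex eigenvalues has recently been analyzed by Dalin, Ovseevich and Margaliot [D-1].

Banks and Jacobs [B-1, Theorems 5.1 and 6.2] extended the finiteness theorem to commensurate point lags by proving that the fundamental matrix is piecewise analytic. They also suggested using this property to study the zeros of the multipliers in the maximum principle. We ask how far their theorem can be made quantitative.

Some stationarity must be assumed, since an arbitrary analytic coefficient can itself oscillate as fast as one likes as $t\to\infty$. Periodicity is the natural assumption. In section 2 we fix the notation and record two upper bounds. With commensurate lags, the number of switchings is bounded on bounded sets of horizons. With periodic coefficients and no lags, it is $O(T)$.

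In sections 3 and 4 we show that the first bound cannot be improved for periodic systems. Theorem 4.1 gives, for any nondecreasing $g$, one periodic analytic system of dimension nine, with lags $1,2,3$, which requires at least $g(T)$ switchings. This holds for all real $T\ge3$ and all linear terminal payoffs outside one hyperplane. The same lower bound holds for time optimal transfers to suitable points with arbitrarily large minimal time $T$ (Corollary 4.1).

The closest earlier constructions known to us are the following.

- Novikov [N-1] showed that the size of the coefficients of an ordinary linear system does not bound the number of zeros of a component of a solution. There the system changes with the number of zeros required.
- Gwoździewicz, Kurdyka and Parusiński [G-2] showed that the number of intersections of a fixed analytic curve with suitable algebraic curves can grow arbitrarily fast along a sequence of degrees (see also [B-2, C-1]).

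We borrow the lacunary series idea of [G-2]. The new step is to make a fixed periodic system generate the required polynomials by itself, whatever the starting time and for almost every starting vector.

In section 5 the coefficients are constant, the undelayed matrix has real spectrum, and the lags are arbitrary. Theorem 5.2 is the exact analog of Feldbaum's theorem for one lag. Corollary 5.1 shows that, in dimension at least two, a bound $O(T^2)$ uniform in the coefficients holds precisely when the lags are commensurate. The upper bounds adapt the Budan–Fourier method for splines [B-3, L-2]. The extremal systems of section 5 depend on $T$, unlike the system of section 4.

## §2. Notation and Preliminary Bounds

As in [B-1], states are row vectors. We consider

$$
\dot x(t)=\sum_{j=0}^K x(t-\theta_j)A_j(t)+u(t)b,\qquad x(t)=0\ \text{ for } t\le0. \tag{2.1}
$$

Here $0=\theta_0<\theta_1<\dots<\theta_K$, the $A_j$ are real analytic $n\times n$ matrix functions on $R$, and $b$ is a constant row vector. Controls are measurable functions with values in $\{-1,1\}$. A different fixed initial function would only translate the attainable sets. When the lags are commensurate, (2.1) satisfies the hypotheses of [B-1, Theorem 6.2].

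Given $T>0$ and a column vector $\psi$, a control is *optimal* if it maximizes $x(T)\psi$. Let $N(T,\psi)$ be the least number of switchings of an optimal control, and put $N(T)=\sup_\psi N(T,\psi)$.

The *number of sign changes* of a real function $f$ is the supremum of those $m$ for which there are points $s_0<\dots<s_m$ with $f(s_{j-1})f(s_j)<0$, $1\le j\le m$.

We write the adjoint equation in reversed time. With $B_j(t)=A_j(\theta_j-t)$, it is

$$
\dot p(t)=\sum_{j=0}^K B_j(t)p(t-\theta_j)\quad(t>t_0),\qquad p(t_0)=\psi,\qquad p(t)=0\quad(t<t_0). \tag{2.2}
$$

Prescribing the $B_j$ is equivalent to prescribing the $A_j$.

**Lemma 2.1.** *Let $t_0=-T$. Then $N(T,\psi)$ is the number of sign changes of $bp(t)$ on $[t_0,0]$.*

*Proof.* Differentiate $x(s)p(-s)$ and integrate over $[0,T]$. The terms containing $A_j$ cancel after a translation by $\theta_j$, because $x(s)=0$ for $s\le0$ and $p(-s)=0$ for $s>T$. Hence

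$$
x(T)\psi=\int_0^T u(s)\,bp(-s)\,ds. \tag{2.3}
$$

Thus $u$ is optimal exactly when it equals the sign of the continuous function $bp(-s)$ almost everywhere on the set where that function is nonzero. Every sign change therefore forces a switching. Conversely, if there are $m<\infty$ sign changes, then $[0,T]$ splits into $m+1$ intervals on each of which the function is nonnegative or nonpositive. This gives an optimal control with $m$ switchings. ∎

We use the following consequence of Gabrielov's finiteness theorem [G-1]. If $F(r,c)$ is real analytic near $[0,1]\times C$, where $C$ is a compact box, then the number of connected components of $\{r\in[0,1]:F(r,c)=0\}$ is bounded independently of $c\in C$. The number of sign changes of $F(\cdot,c)$ is then bounded as well.

**Lemma 2.2.**

(i) *If the lags are commensurate, then $N(T)$ is bounded on bounded sets.*

(ii) *If $K=0$ and $A_0$ is periodic, then $N(T)=O(T)$ as $T\to\infty$.*

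*Proof.* For (i), rescale time so that the lags are integers, and put $p_k(r)=p(t_0+k+r)$ for $0\le r\le1$. Each $p_k$ solves a linear ordinary differential equation forced by its predecessors, with $p_0(0)=\psi$ and $p_k(0)=p_{k-1}(1)$. By induction, $p_k$ extends to a real analytic function of $(r,t_0,\psi)$. For bounded $T$ only finitely many $k$ occur, $t_0$ is bounded, and $\psi$ may be scaled into the unit cube. Gabrielov's theorem applies to each $bp_k$, and each junction adds at most one sign change.

For (ii), take the period to be one. On every interval $[k,k+1]$ we have $bp(k+r)=b\Phi(r)c$, with the same fundamental matrix $\Phi$ and some vector $c$. The same theorem bounds the number of sign changes independently of $k$ and $\psi$. ∎

## §3. Auxiliary Constructions

Throughout sections 3 and 4 we put

$$
z=z(t)=e^{2\pi it},\qquad Z=z^2,\qquad \Delta f(t)=f(t)-f(t-1).
$$

Solutions are understood to vanish for $t<t_0$ and to be continuous for $t\ge t_0$. The operator $\Delta$ commutes with translations and with multiplication by functions of period one.

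The first lemma stores a sequence in the Fourier coefficients of one periodic function. The system recovers one new term every three periods and builds a polynomial from the terms recovered so far. The superexponentially decaying pulses in the proof are related to the small solutions of periodic delay equations (see [H-1]).

**Lemma 3.1.** *Let $c\in\{0,1\}$, and let $V_0,V_1,\dots$ be complex numbers with $|V_k|\le 5^k/k!$. There is a complex valued analytic function $a(t)$ of period one with the following property. For all real $t_0$ and $\alpha$, and all complex values $X(t_0)$ and $W(t_0)$, the solution of*

$$
\dot X(t)=-8\dot Z(t)X(t-3)+\alpha\dot z(t),\qquad
\dot W(t)=c\dot Z(t)W(t-3)+a(t)X(t) \tag{3.1}
$$

*satisfies, for $k=0,1,\dots$,*

$$
\Delta W(t)=\alpha\sum_{j=0}^k V_{k-j}\frac{(cZ(t))^j}{j!},\qquad t_0+3k+1\le t\le t_0+3k+3. \tag{3.2}
$$

*For $c=0$ the right side is $\alpha V_k$.*

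*Proof.* Put $V_{-1}=0$ and define

$$
d_k=\frac{(-1)^k}{k!}\int_0^1\bigl(c+8(1-r^2)\bigr)^k dr,\qquad
a_k=\frac{V_k-V_{k-1}}{d_k},\qquad
a(t)=\sum_{k\ge0}a_kz^{-2k-1}.
$$

Since $1-r^2\ge1-r$ on $[0,1]$, we have $|d_k|\ge 8^k/(k+1)!$. Hence $|a_k|\le (k+1)^2(5/8)^k$. The series converges for $|z|^2>5/8$, so $a$ is analytic.

Let $I_1=[t_0,t_0+1)$ and $I_2=[t_0+1,t_0+3]$. For $F=X$ or $F=W$, form the formal power series

$$
\mathcal F(t)=\sum_{k\ge0}\mu^k\,\Delta F(t+3k),\qquad t\in I_1\cup I_2.
$$

Denote the two series by $\mathcal X$ and $\mathcal W$. All identities between series are meant coefficientwise.

The function $\Delta F$ is continuous except for a jump $F(t_0)$ at $t_0$ and the opposite jump at $t_0+1$. Therefore

$$
\mathcal F(t_0)=F(t_0)+\mu\mathcal F(t_0+3),\qquad
\mathcal F\bigl((t_0+1)^-\bigr)=F(t_0)+\mathcal F(t_0+1). \tag{3.3}
$$

Suppose that, for some constant $\gamma$, the derivative of $e^{-\gamma\mu Z}\mathcal F$ is $\varphi$ on $I_1$ and zero on $I_2$. Then $\mathcal F=e^{\gamma\mu Z}U(\mu)$ on $I_2$, with $U$ independent of $t$. The function $Z$ has the same value at $t_0$, $t_0+1$ and $t_0+3$. Subtracting the two relations (3.3) thus gives $\int_{I_1}\varphi=(1-\mu)U$, that is,

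$$
\mathcal F(t)=\frac{e^{\gamma\mu Z(t)}}{1-\mu}\int_{I_1}\varphi(s)\,ds,\qquad t\in I_2. \tag{3.4}
$$

Away from their jumps, $\Delta X$ and $\Delta W$ satisfy (3.1) with $\alpha$ replaced by $\alpha$ times the characteristic function of $I_1$. So (3.4) applies to $\mathcal X$, with $\gamma=-8$ and $\varphi=\alpha e^{8\mu z^2}\dot z$. The integral of a polynomial around the unit circle is zero, and hence $\mathcal X=0$ on $I_2$. On $I_1$, integration gives

$$
\mathcal X=\alpha z\int_0^1 e^{-8\mu Z(1-r^2)}dr+C(\mu)e^{-8\mu Z},
$$

where the series $C(\mu)$ is independent of $t$.

Because $\mathcal X$ vanishes on $I_2$, formula (3.4) also applies to $\mathcal W$, with $\gamma=c$ and $\varphi=ae^{-c\mu Z}\mathcal X$. On $I_1$, the coefficient of $\mu^k$ in $e^{-c\mu Z}\mathcal X$ is $\alpha d_kz^{2k+1}$ plus an even polynomial in $z$. The function $a$ contains only odd powers of $z$, so the even polynomial contributes nothing to the integral. Consequently

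$$
\int_{I_1}\varphi=\alpha\sum_{k\ge0} a_kd_k\mu^k=\alpha(1-\mu)\sum_{k\ge0} V_k\mu^k.
$$

Thus $\mathcal W=\alpha e^{c\mu Z}\sum V_k\mu^k$ on $I_2$, which is (3.2). ∎

The function $bp(t)$ involves only the present value of $p$, whereas (3.2) concerns a difference. The next lemma passes such a difference into a state coordinate without leaving a constant of integration. It is an instance of pointwise degeneracy, a phenomenon studied by Popov [P-1].

**Lemma 3.2.** *Let $f$ be piecewise continuous and zero for $t<t_0$. For all values $\xi(t_0)$ and $\eta(t_0)$, the solution of*

$$
\dot\xi=-\Delta\xi+\Delta^2\eta+f,\qquad \dot\eta=-\xi+\Delta\eta
$$

*satisfies*

$$
\xi(t)=\int_0^1(1-r)f(t-r)\,dr,\qquad t\ge t_0+2.
$$

*Proof.* Let $\chi$ be the characteristic function of $[t_0,\infty)$, and let $J$ denote integration from $t_0$. On functions vanishing before $t_0$, the operators $J$ and $\Delta$ commute, and $J\Delta\varphi(t)=\int_{t-1}^t\varphi$. The system reads

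$$
(1-J\mathbb A)\begin{pmatrix}\xi\\ \eta\end{pmatrix}
=\begin{pmatrix}\xi(t_0)\chi+Jf\\ \eta(t_0)\chi\end{pmatrix},\qquad
\mathbb A=\begin{pmatrix}-\Delta&\Delta^2\\-1&\Delta\end{pmatrix}.
$$

Since $\mathbb A^2=0$, the inverse of $1-J\mathbb A$ is $1+J\mathbb A$. Therefore

$$
\xi=\xi(t_0)(1-J\Delta)\chi+\eta(t_0)J\Delta^2\chi+(1-J\Delta)Jf.
$$

The first two terms vanish for $t\ge t_0+2$. The third is $\int_0^1\int_0^s f(t-r)\,dr\,ds$, which equals the stated integral. ∎

It remains to choose the sequence in Lemma 3.1. In the next lemma $Z$ is a complex variable, and we write

$$
P_k(Z)=\sum_{j=0}^kV_{k-j}\frac{Z^j}{j!},\qquad w_k=\frac{4^k}{k!}.
$$

Polynomials are encoded in widely separated blocks of the sequence, as in MacLane's construction of universal functions [M-1]. We interlace two lacunary constructions in order to obtain a bound for every $T$, and not only along a sequence.

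**Lemma 3.3.** *Let $g:[0,\infty)\to R$ be nondecreasing. There exist*

- *integers $0=k_0<k_1<\cdots$ and positive integers $M_\nu\ge g(3k_{\nu+1}+3)$,*
- *numbers $\delta_\nu>0$ and a sequence $V_k$ with $|V_k|\le5^k/k!$,*
- *functions $G_0,G_1$ holomorphic in $|Z|<2$,*

*such that the polynomials $S_\nu=P_{k_\nu}/w_{k_\nu}$ satisfy*

$$
\bigl|G_{\nu\bmod2}(Z)-S_\nu(Z)-\delta_\nu Z^{M_\nu}\bigr|\le\frac{\delta_\nu}{8M_\nu},\qquad |Z|\le1,\quad \nu\ge0. \tag{3.5}
$$

*Proof.* Let $\|\cdot\|$ be the maximum norm on $|Z|\le2$. Start with $k_0=0$, $k_1=1$, $V_0=V_1=0$ and $\epsilon_{-1}=1$.

At step $\nu\ge0$, the numbers $k_0,\dots,k_{\nu+1}$, the terms $V_l$ with $l\le k_{\nu+1}$, and $\epsilon_{\nu-1}$ are known. In particular $S_\nu$ is known. Choose a positive integer $M_\nu\ge g(3k_{\nu+1}+3)$, and put

$$
\delta_\nu=2^{-M_\nu}\epsilon_{\nu-1},\qquad
\epsilon_\nu=\frac{\delta_\nu}{16M_\nu}\le\frac{\epsilon_{\nu-1}}{32},\qquad
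H=S_\nu+\delta_\nu Z^{M_\nu}.
$$

The degree of $H$ is at most $d=\max(k_\nu,M_\nu)$. For an integer $k>k_{\nu+1}+d$, to be fixed below, set

$$
V_l=0\quad(k_{\nu+1}<l<k-d),\qquad V_{k-j}=w_kH^{(j)}(0)\quad(0\le j\le d).
$$

Then $P_k/w_k=H+E_\nu$, where

$$
E_\nu=4^{-k}\sum_{l\le k_{\nu+1}}V_l\frac{k!}{(k-l)!}Z^{k-l},\qquad
\|E_\nu\|\le2^{-k}\sum_{l\le k_{\nu+1}}|V_l|k^l.
$$

Fix $k=k_{\nu+2}$ so large that $\|E_\nu\|\le\epsilon_\nu$ and $4^k|H^{(j)}(0)|\le5^{k-j}$ for $0\le j\le d$. The second condition gives $|V_{k-j}|\le5^{k-j}/(k-j)!$. This completes step $\nu$.

We now have $S_{\nu+2}-S_\nu=\delta_\nu Z^{M_\nu}+E_\nu$, and the norm of this difference is at most $2\epsilon_{\nu-1}$. The even and odd subsequences of $S_\nu$ therefore converge uniformly on $|Z|\le2$. Call their limits $G_0$ and $G_1$. The left side of (3.5) is at most

$$
\|E_\nu\|+\sum_{j\ge1}\|S_{\nu+2j+2}-S_{\nu+2j}\|
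\le\epsilon_\nu+2\sum_{j\ge1}\epsilon_{\nu+2j-1}\le2\epsilon_\nu=\frac{\delta_\nu}{8M_\nu}.\qquad∎
$$

## §4. Arbitrarily Fast Growth for Periodic Systems

**Theorem 4.1.** *Let $g:[0,\infty)\to R$ be nondecreasing. There is a system (2.1) with $n=9$, lags $1,2,3$, and real analytic coefficients of period one, such that*

$$
N(T,\psi)\ge g(T)
$$

*for every real $T\ge3$ and every $\psi$ whose first component is nonzero.*

*Proof.* Take the objects furnished by Lemma 3.3. Let $a$ be the function of Lemma 3.1 for $c=1$ and the sequence $V_k$. Let $\tilde a$ be the function for $c=0$ and the sequence

$$
\tilde V_k=\begin{cases}w_k,&k=k_\nu,\ \nu\text{ even},\\ iw_k,&k=k_\nu,\ \nu\text{ odd},\\0,&\text{otherwise}.\end{cases}
$$

Put $\gamma_j(t)=\operatorname{Re}G_j(Z(t))$ for $j=0,1$. For real unknowns $\alpha,\xi,\eta$ and complex unknowns $X,W,Q$, consider the system

$$
\begin{aligned}
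\dot\alpha&=0,\\
\dot X&=-8\dot Z\,X(t-3)+\dot z\,\alpha,\\
\dot W&=\dot Z\,W(t-3)+aX,\\
\dot Q&=\tilde aX,\\
\dot\xi&=-\Delta\xi+\Delta^2\eta+f,\\
\dot\eta&=-\xi+\Delta\eta,
\end{aligned} \tag{4.1}
$$

where

$$
f=\operatorname{Re}\Delta W-\gamma_0\operatorname{Re}\Delta Q-\gamma_1\operatorname{Im}\Delta Q.
$$

On separating real and imaginary parts, (4.1) becomes a system (2.2) in $R^9$ with $\theta_j=j$, $0\le j\le3$. Its coefficients $B_j$ are real analytic and have period one. Take $\alpha$ as the first coordinate, choose $b$ so that $bp=\xi$, and put $A_j(t)=B_j(j-t)$.

Let $t_0$ be arbitrary, and let $\psi$ have first component $\alpha\ne0$. Fix $\nu$, and abbreviate $k=k_\nu$, $M=M_\nu$, $\delta=\delta_\nu$. By Lemma 3.1, on $[t_0+3k+1,\,t_0+3k+3]$ we have $\Delta W=\alpha P_k(Z)$ and $\Delta Q=\alpha\tilde V_k$. On that interval, therefore,

$$
f(t)=-\alpha w_k\operatorname{Re}\bigl[(G_{\nu\bmod2}-S_\nu)(Z(t))\bigr].
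$$

Now apply Lemma 3.2 and the estimate (3.5), using

$$
\int_0^1(1-r)e^{-4\pi iMr}dr=\frac1{4\pi iM},\qquad \int_0^1(1-r)\,dr=\frac12.
$$

For $t_0+3k+2\le t\le t_0+3k+3$ we obtain

$$
\xi(t)=-\frac{\alpha w_k\delta}{4\pi M}\bigl(\sin4\pi Mt+\beta(t)\bigr),\qquad|\beta(t)|\le\frac\pi4<1. \tag{4.2}
$$

This unit interval contains at least $4M$ points at which the sine is alternately $1$ and $-1$. Hence $\xi$ has at least $4M-1\ge M$ sign changes there.

Given $T\ge3$, put $t_0=-T$ and choose $\nu$ with $3k_\nu+3\le T<3k_{\nu+1}+3$. The interval in (4.2) then lies in $[t_0,0]$. By Lemma 2.1,

$$
N(T,\psi)\ge M_\nu\ge g(3k_{\nu+1}+3)\ge g(T).\qquad∎
$$

**Corollary 4.1.** *For the system of Theorem 4.1 there are arbitrarily large $T$ with the following property. Some point $x^*$ is attainable at time $T$ and at no earlier time, and every time optimal control for the target $x^*$ has at least $g(T)$ switchings.*

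*Proof.* Fix $\psi$ with nonzero first component, and let $h(T)$ be the maximum of $x(T)\psi$. The responses are uniformly Lipschitz on bounded intervals, so $h$ is continuous. If $p$ solves (2.2) with $t_0=-T$, then (2.3) and periodicity give

$$
h(T+m)=\int_{-T}^{m}|bp(t)|\,dt,\qquad m=0,1,2,\dots.
$$

By (4.2), $h(T+m)>h(T)$ for large $m$.

Thus, for any $T_0\ge3$, the function $h$ takes some value larger than its maximum on $[0,T_0]$. Let $T>T_0$ be the first time at which it takes that value. Let $x^*$ be attainable at time $T$ with $x^*\psi=h(T)$. Since $h(t)<h(T)$ for $t<T$, the point $x^*$ is not attainable earlier. Every control reaching it at time $T$ maximizes $x(T)\psi$, so Theorem 4.1 applies. ∎

**Remark 4.1.** Every function on $[3,\infty)$ that is bounded on bounded sets has a nondecreasing majorant. So for $T\ge3$, Lemma 2.2(i) is the only general restriction on how large $N(T)$ can be for periodic analytic systems with commensurate lags. The number of analytic pieces of the adjoint in our example is nevertheless at most $\lceil T\rceil$.

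**Remark 4.2.** On the interval in (4.2), $\xi$ is analytic and not identically zero. The optimal control is thus determined almost everywhere on the corresponding interval, and both results remain true for controls with values in $[-1,1]$. The amplitude in (4.2) is very small, so the results concern exact optimality and exact attainment. We do not claim that dimension nine or three lags is minimal.

## §5. Systems with Constant Coefficients

Fix $n$ and lags $0<\theta_1<\dots<\theta_K$, with $K\ge1$. The lags need not be commensurate. Let $N^*(T)$ be the supremum of $N(T)$ over all $b$ and all constant matrices $A_0,\dots,A_K$ such that the eigenvalues of $A_0$ are real.

Let $\Sigma$ be the set of finite sums of positive lags, including the empty sum $0$, and let $\Sigma_T=\Sigma\cap[0,T)$. For $\tau\in\Sigma$, let $\ell(\tau)$ and $L(\tau)$ be the least and greatest numbers of terms in such a sum equal to $\tau$. Put

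$$
\Gamma(T)=\sum_{\tau\in\Sigma_T}\bigl(L(\tau)+1\bigr).
$$

Write $y(t)=bp(t_0+t)$ for $0\le t\le T$. Iterating the variation of constants formula in (2.2) gives

$$
y(t)=\sum_{\tau\in\Sigma,\ \tau\le t}F_\tau(t-\tau), \tag{5.1}
$$

where $F_\tau$ is the exponential polynomial with Laplace transform

$$
\widehat F_\tau(s)=\sum bR(s)A_{j_1}R(s)\cdots A_{j_l}R(s)\psi,\qquad R(s)=(s-A_0)^{-1}. \tag{5.2}
$$

The sum extends over all words $(j_1,\dots,j_l)$ in $\{1,\dots,K\}$ with $\theta_{j_1}+\dots+\theta_{j_l}=\tau$.

Let $q(s)=(s-\lambda_1)\cdots(s-\lambda_n)$ be the characteristic polynomial of $A_0$, and extend the $\lambda_j$ periodically in $j$. Put $D=d/dt$, $D_0=1$, and $D_j=(D-\lambda_j)D_{j-1}$. By (5.2), $q^{L(\tau)+1}\widehat F_\tau$ is a polynomial, and $\widehat F_\tau=O(s^{-\ell(\tau)-1})$ at infinity. Consequently

$$
D_jF_\tau\equiv0\quad\text{for } j\ge n(L(\tau)+1),\qquad D_jF_\tau(0)=0\quad\text{for } j<\ell(\tau). \tag{5.3}
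$$

For a real function $f$ annihilated by some $D_j$, let $v(f,t)$ be the number of sign changes in the sequence $D_0f(t),D_1f(t),\dots$, with zeros deleted. We set $v(0,t)=0$. The following is the classical Budan–Fourier lemma for the operators $D_j$.

**Lemma 5.1.** *If $f\not\equiv0$, the number of distinct zeros of $f$ in $(t_1,t_2]$ is at most $v(f,t_1)-v(f,t_2)$.*

*Proof.* The last function $D_jf$ which is not identically zero is a multiple of an exponential, and so never vanishes. The earlier ones have isolated zeros.

At a given point, consider a maximal block of vanishing entries $D_jf,\dots,D_{k-1}f$ followed by a nonzero entry $D_kf$. We have $D(e^{-\lambda_{l+1}t}D_lf)=e^{-\lambda_{l+1}t}D_{l+1}f$. Hence the entries $j,\dots,k$ have equal signs just to the right of the point and alternating signs just to the left.

Thus $v(f,\cdot)$ is right continuous. On passing the point, the block lowers $v$ by at least $k-j-1\ge0$ if $j>0$, and by $k\ge1$ if $j=0$. ∎

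**Theorem 5.1.** *For all $n\ge1$ and $T>0$,*

$$
(n-1)\Gamma(T)\le N^*(T)\le(n-1)\Gamma(T)+\sum_{\tau\in\Sigma_T,\ \tau>0}\bigl(L(\tau)-\ell(\tau)+2\bigr).
$$

*Proof of the upper bound.* List $\Sigma_T$ as $0=\tau_0<\dots<\tau_{m-1}$, and put $\tau_m=T$. On $[\tau_k,\tau_{k+1}]$ we have $y=f_k$, where $f_k(t)=\sum_{j\le k}F_{\tau_j}(t-\tau_j)$.

Between two points where $y$ has opposite signs, the first zero lies in some $(\tau_k,\tau_{k+1}]$ with $f_k\not\equiv0$. Also $v(f_0,0)\le n-1$, because $D_nf_0=0$. Summing the estimates of Lemma 5.1 gives

$$
N(T,\psi)\le n-1+\sum_{k=1}^{m-1}J_k,\qquad J_k=v(f_k,\tau_k)-v(f_{k-1},\tau_k). \tag{5.4}
$$

By (5.3), the two sequences which define $J_k$ agree outside a block of

$$
d_k=n(L(\tau_k)+1)-\ell(\tau_k)
$$

consecutive entries. Deleting a block cannot increase the number of sign changes, and inserting a block of length $d_k$ adds at most $d_k+1$. Hence $J_k\le d_k+1$, and (5.4) yields the upper bound.

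*Proof of the lower bound.* Let $A_0$ be the upper triangular nilpotent Jordan block, and let $b=(1,0,\dots,0)$. Then $bR(s)=(s^{-1},\dots,s^{-n})$. For $\kappa>0$ we may therefore choose $\psi$ with

$$
bR(s)\psi=\frac{(s-\kappa)^{n-1}}{s^n}.
$$

Put $A_j=\gamma\Lambda^{\theta_j}\psi b$ for $j\ge1$, where $\gamma$ is real and $\Lambda>0$. By (5.2),

$$
F_\tau=\Lambda^\tau\sum_{l\le L(\tau)}c_l(\tau)\gamma^l\varphi_l.
$$

Here $c_l(\tau)$ counts the words of length $l$ with sum $\tau$, so $c_{L(\tau)}(\tau)>0$. The function $\varphi_l$ has Laplace transform $(bR\psi)^{l+1}$, and thus

$$
\varphi_l(t)=e^{\kappa t}D^{(n-1)(l+1)}\left[\frac{e^{-\kappa t}\,t^{n(l+1)-1}}{(n(l+1)-1)!}\right].
$$

Each derivative of the bracket of order less than $(n-1)(l+1)$ vanishes at $0$ and at $\infty$. Each differentiation therefore adds a sign change, and $\varphi_l$ has at least $(n-1)(l+1)$ sign changes on $(0,\infty)$. It has no other positive zeros, since it is $t^l$ times a polynomial of that degree. It is positive for small $t>0$, and its zeros are proportional to $1/\kappa$.

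Let $\delta=\min(\tau_{k+1}-\tau_k)$. We choose the parameters in the following order.

1. Take $\kappa$ so large that the positive zeros of $\varphi_{L(\tau)}$ lie in $(0,\delta)$ for every $\tau\in\Sigma_T$. For each $\tau$, fix $(n-1)(L(\tau)+1)+1$ points $r$ in $(0,\delta)$ at which $\varphi_{L(\tau)}$ alternates in sign, beginning with a positive value.
2. Take $|\gamma|$ so large that $F_\tau(r)$ has the sign of $\gamma^{L(\tau)}\varphi_{L(\tau)}(r)$ at all these points. Either sign of $\gamma$ is allowed.
3. Take $\Lambda$ so large that, in (5.1), $y(\tau+r)$ has the sign of $F_\tau(r)$ at all these points.

Then $y$ has at least $(n-1)(L(\tau)+1)$ sign changes in each of the disjoint intervals $(\tau,\tau+\delta)$. ∎

**Theorem 5.2.** *Let $K=1$ and $m=\lceil T/\theta_1\rceil$. Then*

$$
N^*(T)=(n-1)\frac{m(m+1)}2+\begin{cases}m-1,&n\text{ odd},\\ \lfloor m/2\rfloor,&n\text{ even}.\end{cases}
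$$

For $m=1$ this is Feldbaum's number $n-1$.

*Proof.* Here $\tau_k=k\theta_1$ and $\ell(\tau_k)=L(\tau_k)=k$ for $0\le k<m$. Hence $\Gamma(T)=m(m+1)/2$.

For the lower bound, use the preceding construction. The last chosen point before $\tau_k$ and the first one after it give opposite signs of $y$ exactly when $\gamma(-1)^{(n-1)k}<0$. If $n$ is odd, take $\gamma<0$; this adds $m-1$ sign changes. If $n$ is even, take $\gamma>0$; this adds one for each odd $k<m$, or $\lfloor m/2\rfloor$ in all.

For the upper bound, note that both sequences defining $J_k$ now vanish beyond the altered block. Hence

$$
J_k\le d_k=(n-1)(k+1)+1.
$$

Together with (5.4), this settles the case of odd $n$.

Let $n$ be even. A sufficiently small perturbation of the data cannot reduce the finite number of sign changes of $y$. We may therefore assume that the eigenvalues of $A_0$ are real and simple. The adjugate of $\lambda_n-A_0$ is then the product $\zeta\omega$ of a nonzero column $\zeta$ and a nonzero row $\omega$.

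The quantities $b\zeta$, $\omega A_1\zeta$, $\omega\psi$ and $y(\tau_k)$ are polynomials in $(A_1,b,\psi)$, none of which vanishes identically. After a further perturbation we may assume that all of them are nonzero.

The operator $D_{n(k+1)-1}$ annihilates $f_{k-1}$ and has symbol $q(s)^{k+1}/(s-\lambda_n)$. Inverting (5.2) by residues therefore gives

$$
D_{n(k+1)-1}f_k(t)=(b\zeta)(\omega A_1\zeta)^k(\omega\psi)\,e^{\lambda_n(t-\tau_k)}.
$$

This is the last nonzero entry in the sequence belonging to $f_k$.

The two sequences defining $J_k$ begin with the same nonzero number $y(\tau_k)$. The ratio of their last nonzero entries has the sign of $\omega A_1\zeta$. So the parity of $J_k$ is independent of $k$.

On the other hand, $d_k\equiv k\pmod2$. It follows that $J_k\le d_k-1$ for at least $\lfloor(m-1)/2\rfloor$ of the indices $1,\dots,m-1$. Since $m-1-\lfloor(m-1)/2\rfloor=\lfloor m/2\rfloor$, the assertion follows from (5.4). ∎

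**Corollary 5.1.** *Let $n\ge2$, and let $\rho$ be the dimension of the rational span of the lags. For large $T$, the ratio $N^*(T)/T^{\rho+1}$ lies between two positive constants. In particular, $N^*(T)=O(T^2)$ if and only if the lags are commensurate. If the lags are rationally independent, then*

$$
N^*(T)\sim\frac{n-1}{(K+1)!\,\theta_1\cdots\theta_K}\Bigl(\sum_{j=1}^K\frac1{\theta_j}\Bigr)T^{K+1}\qquad(T\to\infty).
$$

*Proof.* The lags generate a free abelian group of rank $\rho$. In a fixed basis, the elements of $\Sigma_T$ have coordinates $O(T)$, so there are $O(T^\rho)$ of them. Conversely, $\rho$ independent lags already give at least a constant multiple of $T^\rho$ distinct sums in $[T/2,T)$. Since $\tau/\theta_K\le L(\tau)\le\tau/\theta_1$, Theorem 5.1 gives the first two assertions.

For independent lags we have $L=\ell$, so the bounds in Theorem 5.1 differ by $O(T^K)$. Moreover, $\Gamma(T)$ is then asymptotic to the integral of $r_1+\dots+r_K$ over the simplex $r_j\ge0$, $\sum r_j\theta_j<T$. Evaluating this integral gives the stated formula. ∎
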